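# Exact Fixed-Rank Aggregation for Decentralized LoRA via Sum-Preserving Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized federated fine-tuning with low-rank adaptation (LoRA) requires clients to average matrices that they store only as rank-$r$ products. Averaging the factors or truncating the products changes the network average. We show that this cross term can be removed entirely, without a frozen factor, a shared phase or additional rank. When two clients meet, they replace their adapters by the closest pair of rank-$r$ matrices with the same sum. Combined with swaps, this rule converges on every connected graph to the exact average whenever that average has rank at most $r$. For arbitrary adapters, a final shrinking stage gives consensus with an error controlled by the spectral tail of the average. We also determine the cost. For $m$ clients whose adapters jointly span $k$ dimensions, $O(mk/r)$ random exchanges reach any fixed accuracy beyond the tail. A lower bound for arbitrary pairwise exchanges shows that this is optimal up to one logarithmic factor among protocols with a small cumulative cross term.

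## I. Introduction

LoRA [1] adapts a pretrained model through an update $X=BA$ of small rank $r$, which makes it well suited to federated learning (FL). Its drawback appears at aggregation. Clients want the average of their products, and averaging $A$ and $B$ separately does not produce it.

The known remedies each have a cost. FLoRA [3] lets the rank grow with the number of clients, FedEx-LoRA [4] moves a high-rank residual into the backbone, and FlexLoRA [5] truncates. FFA-LoRA [6] and RoLoRA [7] need one factor to be identical at all clients.

Wang et al. [2] observed that this last requirement fails in decentralized FL (DFL), where copies of the frozen factor drift apart. Their method, `TAD-LoRA`, mixes both factors and lengthens the alternating phases. It reduces the cross term but does not remove it. This leads to the question: *can clients that store only a rank-$r$ adapter aggregate through asynchronous pairwise contacts with no cross term, and how many contacts does this take?*

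We answer both parts.

- **Exact aggregation at fixed rank.** We give a closed-form pairwise rule that preserves the sum of the products. On every connected graph it reaches the exact average whenever that average has rank at most $r$ (Theorem V.4).
- **Consensus for arbitrary adapters.** After one switch to a shrinking rule, all clients converge to a common adapter. Its error is bounded by the tail of the true average, plus a term that vanishes as the switch is delayed (Theorem V.6). With spare rank, the decay toward the tail is geometric up to a logarithm (Theorem V.5).
- **A matching lower bound.** A small cumulative cross term requires $\Omega(mk/(r\log mr))$ exchanges in the worst case. This holds even for a planner that sees all adapters and chooses all exchanges (Theorem V.7).

## II. Related Work

### A. LoRA in Federated Learning

Besides [3]–[7], recent exact methods use complementary factors [8] or a server whose rank covers the joint span of the clients [9]. Both rely on a server. In the decentralized setting, Dec-LoRA [10] and `TAD-LoRA` [2] mix factors. DeCAF [11] averages products and truncates, with a per-step error bound on the scale of the adapters. RW-LoRA [12] avoids aggregation by circulating a single model. To our knowledge, no earlier peer-to-peer method both preserves the average of arbitrary rank-$r$ products and converges to it at rank $r$.

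### B. Gossip and Matrix Sketching

Randomized gossip [13] preserves a sum while reducing variance. Quantized consensus [14] does so for integers, by moving a pair closer at fixed sum and otherwise swapping. We borrow this design principle. For unbiased low-rank approximation of one known matrix, the minimum variance was found in [18].

Our shrinking rule and its accounting come from frequent directions [15] and co-occurring directions [16], [17]. In the notation below, the bound of [17] has numerator $\tau_s+e_0$. Here $\tau_s$ is the tail of the average, and $e_0$ measures cancellation among the inputs. The term $e_0$ can be as large as the inputs even when $\tau_s=0$. Our lossless stage removes it.

One can also gossip shared linear sketches [19] and decode at the end. That approach needs a common random encoding and does not preserve the average of the clients' models along the way.

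## III. Motivation and Analysis

Client $i\in\{1,\dots,m\}$ holds an adapter $X_i=B_iA_i\in\mathbb R^{d_1\times d_2}$ of rank at most $r$. An *exchange* replaces two adapters $(X_i,X_j)$ by $(X_i',X_j')$. Its *cross term* is
$$E=X_i+X_j-X_i'-X_j'.$$
Factor averaging has $E=\frac12(B_i-B_j)(A_i-A_j)$. Under truncation, $E$ is the discarded part of the SVD.

**Why exactness requires conservation.** One might hope that cross terms cancel over time. For rules that keep no other state, this cannot give an exact method.

**Proposition III.1.** *Let $m\ge5$. Consider a deterministic rule that depends only on the two stored factor pairs, and whose outputs have columns in the span of $[B_i,B_j]$. Apply it to uniformly random ordered pairs. Suppose that, from every state whose average has rank at most $r$, all adapters converge almost surely to that average. Then $E=0$ for every input.*

**Challenges at fixed rank.** The sum $X_i+X_j$ usually has rank $2r$, so a rule with $E=0$ must leave the two clients different. Moreover, a low-rank average may arise from cancellation among many clients, while every pair has full rank $2r$. We must show that pairwise moves still detect this global cancellation.

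## IV. Methodology

### A. Decentralized Communication Model

At each contact, two neighbors either *swap* their adapters or *merge* them. Each sends one rank-$r$ adapter, and neither keeps other matrices between contacts. For the analysis, contacts are grouped into consecutive windows $t=0,1,\dots$.

### B. The Closest Split

We pad matrices with zeros to size $d\times d$ with $d\ge2r$. Let
$$S=X_i+X_j=\sum_{l=1}^{2r}\sigma_lu_lv_l^\top$$
be an SVD in decreasing order, and write $l'=2r+1-l$. For independent uniform signs $\xi_l$, define
$$X_\pm=\frac12\sum_{l=1}^r\big(\sqrt{\sigma_l}\,u_l\pm\xi_l\sqrt{\sigma_{l'}}\,u_{l'}\big)\big(\sqrt{\sigma_l}\,v_l\pm\xi_l\sqrt{\sigma_{l'}}\,v_{l'}\big)^\top. \tag{IV.1}$$
Equivalently, $X_\pm=S/2\pm\Xi$, where
$$\Xi=\frac12\sum_{l=1}^r\xi_l\sqrt{\sigma_l\sigma_{l'}}\,\big(u_lv_{l'}^\top+u_{l'}v_l^\top\big).$$
If $S$ has rank at most $r$, this is ordinary averaging. In general it needs two thin QR factorizations and one $2r\times2r$ SVD.

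**Lemma IV.1 (Closest split).** *The matrices $X_\pm$ have rank at most $r$ and sum to $S$. Each has singular values $(\sigma_l+\sigma_{l'})/2$, $l\le r$. Among all pairs $X,Y$ of rank at most $r$ with sum $S$, they minimize both $\|X\|_F^2+\|Y\|_F^2$ and $\max\{\|X\|_2,\|Y\|_2\}$.*

### C. Sum-Preserving Gossip

**Algorithm 1** (switching time $T\le\infty$). At a merge of clients $i,j$ in window $t$:

1. Compute the SVD of $S=X_i+X_j$.
2. **Lossless stage** ($t<T$): set $(X_i,X_j)\leftarrow(X_+,X_-)$.
3. **Shrinking stage** ($t\ge T$): set both adapters to $\frac12\sum_{l\le r}(\sigma_l-\sigma_{r+1})u_lv_l^\top$.

## V. Convergence Analysis & Communication Cost

### A. Setup and Assumptions

Let $m\ge3$. We write $\|\cdot\|_2,\|\cdot\|_F,\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The initial adapters determine the following quantities.

- $\bar X$ is their average, with singular values $\bar\sigma_1\ge\bar\sigma_2\ge\cdots$.
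- $\tau_s(X)=\sum_{l>s}\sigma_l(X)$, and $\tau_s=\tau_s(\bar X)$.
- $M>0$ bounds their operator norms.
- $k\ge r$ bounds the dimension of their joint column space plus that of their joint row space. That sum is at most $\min\{2mr,d_1+d_2\}$.

Both merges preserve the bounds $M$ and $k$. Let $X_i^t$ be the adapters at the start of window $t$. We track the disagreement, the cumulative cross term and the total error:
$$V_t=\frac1m\sum_i\|X_i^t-\bar X\|_F^2,\qquad \Lambda_t=\frac1m\sum_{\text{exchanges so far}}\|E\|_*,$$
$$\mathrm{Err}_t=\Lambda_t+\frac1m\sum_i\|X_i^t-\bar X\|_*.$$
The natural scale of $\mathrm{Err}_t$ is $rM$. Every rank-$r$ protocol has $\mathrm{Err}_t\ge\tau_r$.

At the start of a window, place token $i$ at client $i$. Swaps move tokens, and merges leave them in place.

**Assumption V.1 (Fair windows).** Each window has finitely many contacts, chosen independently of earlier windows and of the signs. For some $\gamma\in(0,1]$ and all $i\ne j$, tokens $i$ and $j$ have their first merge of the window with each other with probability at least $\gamma/m$.

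**Proposition V.2 (Topologies).** *Assumption V.1 holds in the following cases.*

1. *Uniform pairs. Each window is one merge of a uniformly random pair. Then $\gamma=2/(m-1)$.*
2. *Erdős–Rényi rounds, as in [2]. In each window, each pair is activated independently with probability $p$, and active pairs merge in uniformly random order. Then $\gamma=(1-e^{-pm})/2$.*
3. *Any connected graph, with independent rate-$p$ Poisson clocks on its edges. Let $\lambda_2$ be its algebraic connectivity, and let $d_{\rm av},d_{\max}$ be its average and maximum degrees. Each contact is a merge with probability $\beta=\lambda_2/(8d_{\max}\ln(2m^2))$ and a swap otherwise. Windows of duration $4\ln(2m^2)/(p\lambda_2)$ give $\gamma=d_{\rm av}/(22d_{\max})$.*

### B. Error Decomposition and Consensus Mechanism

Define the *excess* of a configuration and the *defect* of a pair by
$$e(Y)=\frac1m\sum_i\|Y_i\|_*-\Big\|\frac1m\sum_iY_i\Big\|_*,\qquad \operatorname{def}(X,Y)=\|X\|_*+\|Y\|_*-\|X+Y\|_*.$$
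Write $e_t=e(X^t)$. The excess is the nuclear mass that cancels in the average. A lossless merge lowers it by exactly $\operatorname{def}(X_i,X_j)/m$. The next inequality shows that global cancellation is always visible to pairs.

**Lemma V.3 (Pairwise cancellation).** *If $Y_1,\dots,Y_m$ have operator norms at most $\theta$ and joint dimension at most $k$, then*
$$\sum_{i<j}\operatorname{def}(Y_i,Y_j)\ge\frac{m^2e(Y)^2}{4\theta k}.$$

### C. Convergence and Topology-Dependent Cost

**Theorem V.4 (Exact aggregation).** *Let $T=\infty$ and let Assumption V.1 hold. Then $\Lambda_t=0$ and, for $t\ge1$,*
$$\mathbb Ee_t\le\frac{4kM}{\gamma t},\qquad \mathbb EV_{2t}\le4M\tau_r+\frac{17kM^2}{\gamma t}.$$
*The sequence $V_t$ is nonincreasing, and almost surely*
$$\Big(\bar\sigma_r+\frac{\tau_r}r\Big)\tau_r\ \le\ \lim_tV_t\ \le\ 4\Big(\bar\sigma_1+\frac{\tau_r}r\Big)\tau_r.$$
*The left inequality holds for every rank-$r$ configuration with average $\bar X$. In particular, all adapters converge to $\bar X$ if and only if $\operatorname{rank}\bar X\le r$. These statements also hold with fixed signs.*

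With spare rank, the dependence on the accuracy becomes polylogarithmic.

**Theorem V.5 (Fast cancellation).** *There are universal constants $C_0,C_1$ with the following property. Run the lossless stage on uniform pairs. If $r\ge C_0(s+1)$ and $0<\varepsilon\le1/2$, then*
$$\mathbb Ee_t+\tau_s\le12\tau_s+2\varepsilon rM\qquad\text{for all }\ t\ge C_1m\Big(\frac kr+\ln\frac1\varepsilon\Big)\ln\frac1\varepsilon.$$

If $\bar X$ has rank above $r$, consensus requires discarding something. The shrinking stage discards an amount controlled by the tail.

**Theorem V.6 (Consensus).** *Let $1\le T<\infty$ and let Assumption V.1 hold. Almost surely, all adapters converge to one matrix $X^\infty$ of rank at most $r$. For every $0\le s\le r$, with $\kappa=(r+1)/(r+1-s)$,*
$$\|X^\infty-\bar X\|_*\le\Lambda_\infty\le\kappa(\tau_s+e_T),\qquad \|X^\infty-\bar X\|_2\le\frac{\tau_s+e_T}{r+1-s}.$$
*Moreover, for $t\ge T$,*
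$$\mathbb E\,\mathrm{Err}_t\le2\kappa(\tau_s+\mathbb Ee_T)+M\sqrt{kr}\,e^{-\gamma(t-T)/4}.$$

Take $s\le r/2$, $0<\varepsilon\le1/2$ and $T=\lceil4k/(\gamma r\varepsilon)\rceil$. Theorems V.4 and V.6 then give
$$\mathbb E\,\mathrm{Err}_t\le4\tau_s+5\varepsilon rM\qquad\text{after }\ t=O\Big(\frac{k}{\gamma r\varepsilon}\Big)\text{ windows}. \tag{V.1}$$
For uniform pairs this is $O(mk/(r\varepsilon))$ exchanges. On a regular graph it takes time $O\big(k\log m/(r\varepsilon p\lambda_2)\big)$.

### D. A Matching Lower Bound

The factor $k/r$ does not appear in gossip with full matrices. It is unavoidable at low rank.

**Theorem V.7 (Cost of a small cross term).** *There is a universal $c>0$ with the following property. Let $R\ge r$, let $k\le mr$ be even, and suppose that*
$$N_0:=\frac{c\,mrk}{R^2\ln(mr)}\ \ge\ m.$$
*Then there are adapters of rank at most $r$, with joint dimension at most $k$, operator norms at most $M$ and $\bar X=0$, such that every sequence of at most $N_0$ exchanges through matrices of rank at most $R$ ends with*
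$$\mathrm{Err}>rM/256.$$
*The pairs and the replacements may depend arbitrarily on all the adapters.*

These instances have $\tau_s=0$, so (V.1) brings the expected error below $rM/256$ in $O(mk/r)$ exchanges. Algorithm 1 is therefore optimal up to a factor $O(\log mr)$, even against protocols with a constant factor more rank. For $k\asymp mr$, a small cross term costs nearly as many exchanges as contacting every pair. For fixed matrix dimensions, the cost is linear in $m$.

### E. Interleaving with Local Training

**Corollary V.8.** *Let $T=\infty$ and let Assumption V.1 hold. After each window, let the clients make arbitrary local updates that keep rank at most $r$ and operator norm at most $M$, with mean nuclear norm of the increments at most $\delta$. Then the current average $\bar X^t$ changes by exactly the mean local increment. With $V_t$ measured around $\bar X^t$ and $k=\min\{2mr,d_1+d_2\}$,*
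$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\big[V_t-4M\tau_r(\bar X^t)\big]\le4M\sqrt{\frac{8kM\delta}\gamma}+\frac{8M\delta}\gamma.$$

**Discussion.** Clients may update $A$, $B$ or both, with no common phase. The topology affects the disagreement, but mixing never changes the average model. Our results concern aggregation, and we make no claim about training loss or test accuracy. The constants in Theorem V.5 are large. Theorems V.4 and V.6 hold for every rank with the constants shown.

## VI. Conclusion

The cross term of decentralized LoRA can be eliminated at fixed rank, provided two clients are allowed to leave a contact with different adapters. The closest split achieves this on every connected graph. With uniform pairs, its worst-case number of exchanges at fixed accuracy is optimal up to a logarithm.

**Future Work.** It remains open whether the fast rate holds without spare rank, and whether the dependence on $\lambda_2$ is optimal on poorly connected graphs. Controlling $\tau_r(\bar X^t)$ during training and evaluating the rule empirically are also left open.

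## Appendix: Full Theoretical Analysis

**Roadmap.** Sections B–D treat a single exchange, the topologies and the cancellation inequality. Sections E–G prove the upper bounds. Section H proves the lower bound.

### A. Notation and Preliminaries

A *balanced* factorization $X=BA$ has $B^\top B=AA^\top=\operatorname{diag}(\sigma(X))$. We use von Neumann's trace inequality and the following published results. Eigenvalues are in decreasing order unless marked otherwise.

- **(F1)** [20] $2\sigma_l(BA)\le\lambda_l(B^\top B+AA^\top)$ for all $l$.
- **(F2)** (Lidskii; [21, §III.4]) For symmetric $K,K'$, the vector $\lambda^\downarrow(K)+\lambda^\uparrow(K')$ is majorized by $\lambda(K+K')$.
- **(F3)** [22] For $K,K'\succeq0$, $\|K-K'\|_*\ge\|K^{1/2}-K'^{1/2}\|_F^2$.
- **(F4)** [23] The interchange process on a connected weighted graph has the same spectral gap as the random walk with the same rates.
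- **(F5)** (Warren's bound, in the form given in [24]) Any $\ell\ge v$ real polynomials of degree at most $D$ in $v$ variables have at most $(8eD\ell/v)^v$ sign patterns in $\{-,0,+\}^\ell$.
- **(F6)** [25, Thm. 5.17] If $O$ is Haar distributed on $SO(n)$ and $f$ is $L$-Lipschitz in Frobenius norm, then $\Pr(f\ge\mathbb Ef+x)\le\exp(-(n-2)x^2/(24L^2))$.

**Progress in one window.** Suppose each merge lowers $\sum_i\varphi(X_i)$ by at least $g(X_i,X_j)\ge0$. A token still carries its original adapter at its first merge of a window. Hence the conditional expected decrease of $\frac1m\sum_i\varphi(X_i)$ during window $t$ is at least
$$\frac\gamma{m^2}\sum_{i<j}g(X_i^t,X_j^t). \tag{A.1}$$

**Mass outside the leading directions.** Choose bases in which $\bar X=\operatorname{diag}(\bar\sigma_a)$. For a given $s$, set
$$G=\operatorname{diag}(I_s,0),\qquad \Pi=I-G,\qquad w(X)=\|X\|_*-\langle G,X\rangle.$$
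The function $w$ is subadditive and positively homogeneous. In terms of an SVD of $X$, it equals $\sum_l\sigma_l(1-u_l^\top Gv_l)$. We have
$$\tau_s(X)\le w(X),\qquad\|\Pi X\Pi\|_*\le w(X). \tag{A.2}$$
The first bound is von Neumann's inequality. The second follows from $u^\top Gv+\|\Pi u\|\|\Pi v\|\le1$ for unit vectors $u,v$. Write $w_i=w(X_i)$. As long as the average is $\bar X$,
$$\frac1m\sum_iw_i=e(X)+\tau_s. \tag{A.3}$$

### B. A Single Exchange

*Proof of Proposition III.1.* Fix two factor pairs with products $X,Y$ and cross term $E$. The span condition gives $\operatorname{rank}E\le2r$, so $E=E_1+E_2$ with both terms of rank at most $r$.

Start from $(X,Y,-X,-Y,E_1,0,\dots,0)$, whose sum is $E_1$. With positive probability the first exchange involves the first two clients in that order, and the sum becomes $-E_2$. Apply the hypothesis before and after this exchange. On this event the limit equals both $E_1/m$ and $-E_2/m$, so $E=0$. ∎

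*Proof of Lemma IV.1.* In (IV.1) the left vectors are mutually orthogonal, with squared norms $\sigma_l+\sigma_{l'}$. The same holds for the right vectors. This gives the ranks and singular values.

Let $X+Y=S$ with both ranks at most $r$. Take balanced factors, and put $B=[B_X,B_Y]$ and $A=[A_X;A_Y]$. Let $K=\frac12(B^\top B+AA^\top)$ and $J=\operatorname{diag}(I_r,-I_r)$. Then
$$K+JKJ=2\operatorname{diag}(\sigma(X),\sigma(Y)).$$
By (F2), the vector $\big(\frac12(\lambda_l(K)+\lambda_{l'}(K))\big)_{l\le2r}$ is majorized by $(\sigma(X),\sigma(Y))$. By (F1), it dominates $\big(\frac12(\sigma_l+\sigma_{l'})\big)_{l\le2r}$ entrywise. The last vector lists the singular values of $X_+$ and $X_-$. Comparing maxima and sums of squares proves the lemma. ∎

### C. Communication Topologies

*Proof of Proposition V.2.* Case 1 is immediate. In case 2, there are $2m-3$ edges touching $i$ or $j$. The first active one is $\{i,j\}$ with probability
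$$\frac{1-(1-p)^{2m-3}}{2m-3}\ge\frac{1-e^{-pm}}{2m}.$$

In case 3, put $t_0=2\ln(2m^2)/(p\lambda_2)$. The window has length $2t_0$, and $\beta pt_0=1/(4d_{\max})$. Since $\lambda_2\le2d_{\max}$, we have $\beta\le1/2$. Swaps and merges form independent Poisson processes, and the tokens follow the interchange process with edge rate $(1-\beta)p$.

By (F4), the positions of two tokens form a symmetric chain with gap at least $p\lambda_2/2$. At every time $u\ge t_0$, each ordered pair of positions therefore has probability at least
$$\frac1{m(m-1)}-e^{-p\lambda_2u/2}\ge\frac1{2m^2}.$$
So the tokens are adjacent with probability at least $d_{\rm av}/(2m)$.

Given their trajectories, neither token has merged by time $u\le2t_0$ with probability at least $e^{-2\beta pd_{\max}u}\ge e^{-1}$. Integrating the merge rate $\beta p$ over $[t_0,2t_0]$ gives probability at least $d_{\rm av}/(8e\,m\,d_{\max})$. ∎

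### D. Pairwise Cancellation

*Proof of Lemma V.3.* Take balanced factorizations $Y_i=B_iA_i$. Set
$$\mathbf B=[B_1,\dots,B_m],\qquad\mathbf A=[A_1;\dots;A_m],\qquad\Gamma=\mathbf B^\top\mathbf B-\mathbf A\mathbf A^\top.$$
The diagonal blocks of $\Gamma$ vanish, and $\operatorname{rank}\Gamma\le k$.

Fix $i<j$. Let $B=[B_i,B_j]$, $A=[A_i;A_j]$ and $D=B^\top B-AA^\top$. For symmetric $H$, the matrix $P=(I+H^2)^{1/2}+H$ is positive definite, with inverse $(I+H^2)^{1/2}-H$. Using $(I+H^2)^{1/2}\preceq I+H^2/2$ and $B^\top B+AA^\top\preceq4\theta I$,
$$\|BA\|_*\le\tfrac12\|BP^{-1/2}\|_F^2+\tfrac12\|P^{1/2}A\|_F^2\le\|Y_i\|_*+\|Y_j\|_*+\theta\|H\|_F^2-\tfrac12\langle D,H\rangle.$$
The choice $H=D/(4\theta)$ gives $\operatorname{def}(Y_i,Y_j)\ge\|D\|_F^2/(16\theta)$. Each $D$ is a principal submatrix of $\Gamma$, so summing gives
$$\sum_{i<j}\operatorname{def}(Y_i,Y_j)\ge\frac{\|\Gamma\|_F^2}{16\theta}\ge\frac{\|\Gamma\|_*^2}{16\theta k}.$$
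By polar decomposition, $(\mathbf B^\top\mathbf B)^{1/2}(\mathbf A\mathbf A^\top)^{1/2}$ has the same nuclear norm as $\mathbf{BA}=\sum_iY_i$. Thus (F3) gives
$$\|\Gamma\|_*\ge\|\mathbf B\|_F^2+\|\mathbf A\|_F^2-2\|\mathbf{BA}\|_*=2m\,e(Y).\qquad∎$$

### E. Convergence of the Lossless Stage

*Proof of Theorem V.4.* Let $\mathbb E_t$ denote expectation given the history before window $t$. Lemma IV.1 gives $\|X_\pm\|_*=\|S\|_*/2$. So (A.1) and Lemma V.3 imply
$$\mathbb E_te_{t+1}\le e_t-\frac{\gamma e_t^2}{4kM}. \tag{A.4}$$
By Jensen's inequality, $1/\mathbb Ee_t$ grows by at least $\gamma/(4kM)$ per window while it is finite. This proves the bound on $\mathbb Ee_t$. Since $e_t$ is nonincreasing, $e_t\to0$ almost surely.

A merge lowers $\sum_i\|X_i-\bar X\|_F^2$ by
$$\tfrac12\|X_i-X_j\|_F^2-\sum_{l\le r}\sigma_l\sigma_{l'},$$
which is nonnegative by Lemma IV.1. Let $\nu_t=\max_i\|X_i^t\|_*\le rM$, and take $s=r$ in the definition of $w$. The sequences $\sigma_l$ and $\sigma_{l'}$ are oppositely ordered. For adapters at time $t$, Chebyshev's sum inequality and (A.2) give
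$$\sum_{l\le r}\sigma_l\sigma_{l'}\le\frac{\|S\|_*\tau_r(S)}r\le\frac{2\nu_t}r(w_i+w_j).$$
Since $\sum_{i<j}\|X_i^t-X_j^t\|_F^2=m^2V_t$, (A.1) and (A.3) yield
$$V_t-\mathbb E_tV_{t+1}\ge\frac\gamma2\Big(V_t-\frac{4\nu_t}r(e_t+\tau_r)\Big)_+. \tag{A.5}$$
Iterating from $t$ to $2t$ gives
$$\mathbb EV_{2t}\le e^{-\gamma t/2}rM^2+4M(\tau_r+\mathbb Ee_t)\le4M\tau_r+\frac{17kM^2}{\gamma t}.$$

**The limit.** A merge lowers $\sum_i\|X_i\|_*^2$ by at least $\frac12(\|X_i\|_*-\|X_j\|_*)^2$. By (A.1), these squared differences are summable over $t$ in expectation, so they tend to zero almost surely. Together with $e_t\to0$, this gives $\nu_t\to\|\bar X\|_*$. The right side of (A.5) is also almost surely summable. Therefore
$$\lim_tV_t\le\frac4r\|\bar X\|_*\tau_r\le4\Big(\bar\sigma_1+\frac{\tau_r}r\Big)\tau_r.$$

**The floor.** Let $z=\bar\sigma_r+\tau_r/r$, $z_a=\max\{\bar\sigma_a,z\}$ and $Z=\operatorname{diag}(z_a)$. For $X$ of rank at most $r$, von Neumann's inequality gives $\|X\|_F^2\ge2\langle X,Z\rangle-\sum_{a\le r}z_a^2$. Average over the clients and subtract $\|\bar X\|_F^2$:
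$$V\ge-\sum_{a\le r}(z_a-\bar\sigma_a)^2+\sum_{a>r}(2z-\bar\sigma_a)\bar\sigma_a\ge-\frac{\tau_r^2}r+(2z-\bar\sigma_r)\tau_r=z\tau_r.\qquad∎$$

*Proof of Corollary V.8.* Local updates raise the excess by at most $2\delta$. For matrices of operator norm at most $M$, we have $\big|\|X'\|_F^2-\|X\|_F^2\big|\le2M\|X'-X\|_*$. So the updates raise $V=\frac1m\sum_i\|X_i\|_F^2-\|\bar X^t\|_F^2$ by at most $4M\delta$.

Add these terms to the one-window bounds (A.4) and (A.5). Telescoping the first gives $\limsup_n\frac1n\sum_{t<n}\mathbb Ee_t^2\le8kM\delta/\gamma$. Telescoping the second and applying Cauchy–Schwarz proves the claim. ∎

### F. Fast Cancellation

To prove Theorem V.5, we apply Lemma V.3 after clipping the singular values at a level $\theta$ that shrinks with the excess. For $\theta>0$, let $L=\operatorname{diag}(\ell_a)$ with $\ell_a=\bar\sigma_a+\theta$, and define
$$q(D)=\sum_{a,b}\frac{D_{ab}^2}{\ell_a+\ell_b},\qquad q_i=q(X_i-\bar X),\qquad Q=\frac1m\sum_iq_i.$$

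**Lemma A.1 (Clipping retains the excess).** *Suppose the $X_i$ have average $\bar X$. Let $Y_i$ be $X_i$ with each singular value $\sigma$ replaced by $\min\{\sigma,\theta\}$. Then $\operatorname{def}(X_i,X_j)\ge\operatorname{def}(Y_i,Y_j)$ and*
$$e(Y)\ge e(X)-2\tau_s-3s\theta-6Q.$$

*Proof.* Put $H_i=X_i-Y_i$. Then $\|X_i\|_*=\|H_i\|_*+\|Y_i\|_*$, so the triangle inequality gives the claim about defects.

Write $\widehat X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$. Then $\|H_i\|_*=\max_P\langle\widehat X_i-\theta I,P\rangle$, where $P$ ranges over orthogonal projectors. Obtain $Z$ from $\widehat{\bar X}$ by subtracting $\theta$ from every eigenvalue below $\theta/2$. Let $P_0$ project onto the positive eigenspace of $Z$. Checking each eigenvalue gives
$$Z\succeq\widehat{\bar X}-\theta I,\qquad|Z|\succeq\tfrac13\operatorname{diag}(L,L),\qquad\langle Z,P_0\rangle\le\|\bar X\|_*.$$
For a projector $P$, set $\Delta=P-P_0$. The compressions of $\Delta^2$ to the range and the kernel of $P_0$ equal those of $-\Delta$ and $\Delta$, respectively. Hence $\langle Z,\Delta\rangle=-\langle|Z|,\Delta^2\rangle$. With $D_i=X_i-\bar X$,
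$$\langle\widehat X_i-\theta I,P\rangle\le\|\bar X\|_*+\langle\widehat D_i,P_0\rangle+\langle\widehat D_i,\Delta\rangle-\tfrac13\langle\operatorname{diag}(L,L),\Delta^2\rangle.$$
Completing the square in each entry of the symmetric matrix $\Delta$ bounds the last two terms together by $3q_i$. Since $\sum_iD_i=0$,
$$\frac1m\sum_i\|H_i\|_*\le\|\bar X\|_*+3Q.$$
Let $\bar Y$ be the average of the $Y_i$, so $\|\bar Y\|_2\le\theta$. It follows that
$$\frac1m\sum_i\|Y_i\|_*\ge e(X)-3Q,\qquad\frac1m\sum_iw(H_i)\le\tau_s+3Q+s\theta.$$
Finally, $\bar Y=G\bar Y+\Pi\bar YG+\Pi\bar Y\Pi$, so (A.2) gives
$$\|\bar Y\|_*\le2s\theta+\tau_s+\frac1m\sum_iw(H_i)\le3s\theta+2\tau_s+3Q.$$
Subtracting proves the lemma. ∎

**Lemma A.2 (Small fluctuations).** *Suppose $r\ge\max\{64,16s\}$ and $e_0+\tau_s\le\omega$. For lossless merges of uniform pairs,*
$$\mathbb EQ_t\le\frac{513\,rM^2}\theta e^{-t/(2m)}+\frac{384\,\omega^2}{r\theta}+4s\theta.$$

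*Proof.* Let $W=\frac1m\sum_iw_i^2$. For a merging pair put $x=w_i+w_j$. By (A.2),
$$w(S)\le x,\qquad\sigma_{r+1}\le\frac{\tau_s(S)}{r+1-s}\le\frac{2x}r.$$
The mean of the $w_i$ stays at most $\omega$. So the average of $x^2$ over pairs is at most $2W+2\omega^2$.

**Drift of $W$.** Put $g_l=u_l^\top Gv_l$. Since $\|G\|_2\le1$, both $(u_l^\top Gv_{l'})^2$ and $(u_{l'}^\top Gv_l)^2$ are at most $1-g_l^2\le2(1-g_l)$. Independence of the signs gives
$$\mathbb E_\xi\langle G,\Xi\rangle^2\le2\sigma_{r+1}w(S)\le4x^2/r.$$
As $w(X_\pm)=\frac12w(S)\mp\langle G,\Xi\rangle$,
$$\mathbb E_\xi\big[w(X_+)^2+w(X_-)^2\big]\le\Big(\frac12+\frac8r\Big)x^2\le\frac58x^2.$$
Averaging over pairs,
$$m(\mathbb E_tW_{t+1}-W_t)\le-\tfrac34W_t+\tfrac54\omega^2. \tag{A.6}$$

**Drift of $Q$.** For unit vectors, $q(uv^\top)\le\min\{u^\top L^{-1}u,\ v^\top L^{-1}v\}$. Also
$$u^\top L^{-1}u+v^\top L^{-1}v-2u^\top L^{-1}Gv=\sum_{a\le s}\frac{(u_a-v_a)^2}{\ell_a}+\sum_{a>s}\frac{u_a^2+v_a^2}{\ell_a}\le\frac2\theta(1-u^\top Gv).$$
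Consequently,
$$\mathbb E_\xi q(\Xi)\le\frac{\sigma_{r+1}}2\sum_{l\le2r}\sigma_l\big(u_l^\top L^{-1}u_l+v_l^\top L^{-1}v_l\big)\le\sigma_{r+1}\Big(\langle L^{-1}G,S\rangle+\frac{w(S)}\theta\Big).$$
Cauchy–Schwarz gives $\langle L^{-1}G,X_i\rangle\le s+\sqrt{2sq_i/\theta}$. With Young's inequality and $s\le r/16$,
$$\mathbb E_\xi q(\Xi)\le\frac{2x}r\Big(2s+2\sqrt{\frac{s(q_i+q_j)}\theta}+\frac x\theta\Big)\le\frac{q_i+q_j}8+\frac{8x^2}{r\theta}+s\theta.$$
A merge changes $\sum_iq_i$ by $-\frac12q(X_i-X_j)+2q(\Xi)$. The average of $q(X_i-X_j)$ over pairs is at least $2Q$. Hence
$$m(\mathbb E_tQ_{t+1}-Q_t)\le-\frac12Q_t+\frac{32(W_t+\omega^2)}{r\theta}+2s\theta. \tag{A.7}$$

**Combining the drifts.** For $\Psi=Q+128W/(r\theta)$, (A.6) and (A.7) give
$$m(\mathbb E_t\Psi_{t+1}-\Psi_t)\le-\frac12\Psi_t+\frac{192\omega^2}{r\theta}+2s\theta.$$
Initially $Q_0\le rM^2/\theta$ and $W_0\le4r^2M^2$, so $\Psi_0\le513rM^2/\theta$. Solving the recursion proves the lemma. ∎

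*Proof of Theorem V.5.* Take $C_0=10^8$ and $b=10^5$. Let $\omega_t=e_t+\tau_s$, which is nonincreasing and at most $rM$. Put $\omega_*=\max\{12\tau_s,\varepsilon rM\}$. Divide time into epochs of length $t_1+t_2$, where
$$t_1=\lceil4m\ln(1/\varepsilon)\rceil,\qquad t_2=\lceil64\,b\,mk/r\rceil.$$
Condition on the start of an epoch, call that time $0$, and write $\omega=\omega_0$.

Suppose first that $\omega\ge\omega_*$, and choose $\theta=b\omega/r$. For $t\ge t_1$, Lemma A.2 gives $\mathbb EQ_t\le897\omega/b+4s\theta$. Therefore $3s\theta+6\mathbb EQ_t\le\omega/8$. By Lemma A.1, the clipped configuration satisfies
$$\mathbb Ee(Y^t)\ge\mathbb E\omega_t-3\tau_s-\omega/8\ge\mathbb E\omega_t-3\omega/8.$$
While $\mathbb E\omega_t\ge\omega/2$, Lemmas V.3 and A.1 and Jensen's inequality give
$$\mathbb E\omega_t-\mathbb E\omega_{t+1}\ge\frac{(\omega/8)^2}{2m\theta k}=\frac{r\omega}{128\,b\,mk}.$$
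Thus $\mathbb E\omega_{t_1+t_2}\le\omega/2$.

If instead $\omega<\omega_*$, monotonicity applies. In both cases $\mathbb E\omega_{t_1+t_2}\le(\omega+\omega_*)/2$. After $\lceil\log_2(1/\varepsilon)\rceil$ epochs, $\mathbb E\omega_t\le\varepsilon rM+\omega_*\le12\tau_s+2\varepsilon rM$. ∎

### G. The Shrinking Stage

*Proof of Theorem V.6.* In a shrinking merge, write $S=H+E$, where each client receives $H/2$. The matrices $H$ and $E$ share singular vectors, so $w(S)=w(H)+w(E)$. Also $\|E\|_*\ge(r+1)\|E\|_2$. The merge therefore lowers $\sum_iw_i$ by at least
$$w(E)\ge\|E\|_*-s\|E\|_2\ge\|E\|_*/\kappa.$$
Since $w\ge0$, (A.3) at time $T$ gives $\Lambda_\infty\le\kappa(\tau_s+e_T)$.

The current average thus converges to a matrix $X^\infty$. Its distance from $\bar X$ is at most $\Lambda_\infty$ in nuclear norm and at most $\Lambda_\infty/(r+1)$ in operator norm. Each shrinking merge lowers $\sum_i\|X_i\|_F^2$ by at least $\frac12\|X_i-X_j\|_F^2$. By (A.1), all pairwise differences tend to zero almost surely. So every adapter converges to $X^\infty$, which has rank at most $r$.

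For the finite-time bound, run ordinary averaging from $\widetilde X_i^T=X_i^T$ along the same contacts. Averaging does not increase a sum of norms, so induction gives
$$\frac1m\sum_i\|X_i^t-\widetilde X_i^t\|_*\le\Lambda_t.$$
By (A.1),
$$\mathbb E\,\frac1m\sum_i\|\widetilde X_i^t-\bar X\|_F^2\le rM^2(1-\gamma/2)^{t-T}.$$
Each $\widetilde X_i^t-\bar X$ has rank at most $k$. Cauchy–Schwarz and the triangle inequality now give the bound on $\mathbb E\,\mathrm{Err}_t$. ∎

### H. The Lower Bound

*Proof of Theorem V.7.* By scaling, take $M=64$. Put $n=mr$ and $h=k/2$. The hypothesis gives $k\ge r\ln n/c$, so $h\ge\max\{r,\ln m\}$ when $c$ is small.

Suppose a sequence of at most $N_0$ exchanges ends with $\mathrm{Err}\le r/4$. Append exchanges that change nothing, so that every client takes part and there are exactly $N=\lfloor2N_0\rfloor$ exchanges. We show that, for a random instance, no such sequence exists with positive probability.

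**Step 1: The instance.** Let $O$ be Haar distributed on $SO(n)$, with first two $h$-row blocks $O_1,O_2$. Set
$$\mathbf B=\sqrt{n/h}\,O_1=[B_1,\dots,B_m],\qquad\mathbf A=\sqrt{n/h}\,O_2^\top=[A_1;\dots;A_m],$$
and $X_i=B_iA_i$. Then $\sum_iX_i=0$, the joint dimension is at most $k$, and $\|\mathbf B\|_F^2=\|\mathbf A\|_F^2=n$.

For unit vectors $u,v$, the spherical cap bound gives $\Pr(|u^\top Ov|>4\sqrt{h/n})\le2e^{-8h}$. Apply this on $1/4$-nets of sizes at most $9^h$ and $9^r$. All $2m$ factors then have operator norm at most $8$, except with probability at most $4m\,81^he^{-8h}<1/2$.

**Step 2: A successful sequence yields a test matrix.** This step uses the duality of local linear constraints familiar from codes on graphs [26].

Give each initial adapter $r$ *slots*, filled with the rank-one terms of the factorization above. Give each output of an exchange $R$ slots and each cross term $4R$ slots. Fill these from balanced factorizations, padded with zeros. Let $\mathcal B$ have the left vectors of all slots as columns, and let $\mathcal A$ have the right vectors as rows.

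Label the slots of initial adapters "in", and those of final adapters and of cross terms "out". Let $D_{\rm in},D_{\rm out}$ be the corresponding coordinate projectors. Balancedness gives
$$\|\mathcal BD_{\rm out}\|_F^2+\|D_{\rm out}\mathcal A\|_F^2=2m\,\mathrm{Err}\le n/2. \tag{A.8}$$

Exchange $t$ involves a set $I_t$ of at most $8R$ slots. Let $S_t$ be diagonal, with $+1$ on its two inputs, $-1$ on its two outputs and its cross term, and $0$ elsewhere. Then
$$\mathcal BS_t\mathcal A=0,\qquad\sum_tS_t=D_{\rm in}-D_{\rm out}.$$
Let $\Pi_t$ project onto the vectors supported on $I_t$ that lie in $\ker\mathcal B$. Every row $x$ of $\mathcal B$ satisfies $\Pi_tx=0$. Every column $y$ of $\mathcal A$ satisfies $\Pi_tS_ty=S_ty$.

For $\mu>0$, define
$$\mathcal M=D_{\rm in}+D_{\rm out}+\mu^2I+\mu^{-2}\sum_t\Pi_t,$$
and let $P$ be the $n\times n$ block of $\mathcal M^{-1}$ on the in slots. Then
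$$z^\top Pz=\max_p\big\{2\langle z,p_{\rm in}\rangle-p^\top\mathcal Mp\big\},$$
so $0\preceq P\preceq I$. Taking $p=x$ gives
$$x_{\rm in}^\top Px_{\rm in}\ge\|x_{\rm in}\|^2-\|x_{\rm out}\|^2-\mu^2\|x\|^2.$$
For every $p$, we have $\langle y_{\rm in},p_{\rm in}\rangle=\langle y_{\rm out},p_{\rm out}\rangle+\sum_t\langle S_ty,\Pi_tp\rangle$. Completing squares gives
$$y_{\rm in}^\top Py_{\rm in}\le\|y_{\rm out}\|^2+\mu^2\sum_t\|S_ty\|^2.$$
Sum over all rows $x$ and columns $y$, and use (A.8). For sufficiently small $\mu$,
$$f_P(O):=\langle P,\ \mathbf B^\top\mathbf B-\mathbf A\mathbf A^\top\rangle\ge3n/8. \tag{A.9}$$

**Step 3: There are few test matrices.** Fix the sequence of client pairs, in one of at most $m^{2N}$ ways. This fixes the slots and the sets $I_t$. The matrix $\mathcal M$ belongs to the family
$$D_{\rm in}+D_{\rm out}+\mu^2I+\sum_tL_t^\top L_t,$$
where $\mu\ne0$ and $L_t$ is any matrix supported on $I_t\times I_t$. This family does not depend on $O$. Each member is positive definite and yields $0\preceq P\preceq I$.

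The entries of $\mathcal M$ are quadratic in $v\le65R^2N$ real variables. For small $c$ we have $R^2N\le n^2$, so there are at most $7n^2$ slots. Consider the polynomials
$$\operatorname{adj}(\mathcal M)_{ab}-\frac j{16n}\det\mathcal M,$$
where $a,b$ are in slots and $j$ is an integer with $|j|\le16n$. There are $n^2(32n+1)\ge v$ of them, each of degree at most $14n^2$. Their signs determine every entry of $P$ to within $1/(16n)$, and hence determine $P$ to within $1/16$ in operator norm.

Choose one $P$ for each sequence of pairs and each sign pattern realized by the family. By (F5), this gives a deterministic set $\mathcal P$ with
$$|\mathcal P|\le\exp(C'R^2N\ln n)\le\exp(2C'c\,nk),$$
where $C'$ is universal. Replacing $P$ by its representative changes $f_P(O)$ by at most $2n/16$. So (A.9) implies $f_{P'}(O)\ge n/4$ for some $P'\in\mathcal P$.

**Step 4: Each test rarely succeeds.** For a fixed $P'$,
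$$f_{P'}(O)=\frac nh\operatorname{tr}(JOP'O^\top),\qquad J=\operatorname{diag}(I_h,-I_h,0).$$
This function has mean zero and Lipschitz constant at most $2(n/h)\sqrt{2h}$. By (F6),
$$\Pr\big(f_{P'}(O)\ge n/4\big)\le\exp\big(-(n-2)k/6144\big).$$
Since $n\ge k\ge1/c$, the union bound over $\mathcal P$ is below $1/2$ for a sufficiently small universal $c$. Together with Step 1, some $O$ gives adapters of operator norm at most $64$ for which no successful sequence exists. ∎
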